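# No ranking-based credit assignment makes the normalized Perceptron an efficient OT learner: a lower bound for the translation from HG to OT

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2010) turns convergent online algorithms for Harmonic Grammar (HG) into convergent online algorithms for Optimality Theory (OT). His translation leaves a choice open: the promotion can be divided among the winner-preferring constraints in any proportions that depend on the datum and on the current ranking. The even division is known to be inefficient. This paper shows that, for the normalized Perceptron, every division is. For every mapping that meets Magri's three conditions, some consistent tableau on $n$ constraints forces $2^{\Omega(n)}$ updates, starting from null weights and under a worst-case order of presentation. Its rows have one loser-preferrer and at most two winner-preferrers. For such tableaux the bound is optimal up to the constant in the exponent. It also holds for the plain Perceptron, provided that rows with one constraint of each kind get the usual update $\pm1$ and the other updates are bounded by a constant. Suppose instead that a rule keeps the $\pm1$ update, always demotes by 1, and distributes only $1-\varepsilon$ when there are several winner-preferrers, with $2^{-n/300}\le\varepsilon\le1$. Then its worst case over tableaux with one loser-preferrer per row is $\Theta(n^3/\varepsilon)$, whichever ranking-based division it uses. The proof hides a long computation in the distances between the weights, so that the learner sees the same ranking every time it has a choice to make.

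## 1 Introduction

An OT online algorithm reacts to an error by demoting constraints that prefer the loser, and possibly by promoting constraints that prefer the winner. When several constraints prefer the winner, the datum does not say which one deserves the promotion. This is the *credit problem* of Dresher (1999). Boersma's (1997) Gradual Learning Algorithm (GLA) gives each of them the full amount, and it can fail to converge (Pater 2008). Magri (2010) divides the amount evenly among them. He proves convergence by mapping OT data to HG data in such a way that his rule becomes the Perceptron.

His final result, claim 13 of that paper, is much more general. Any mapping that meets three conditions turns convergent HG algorithms into convergent OT algorithms. I call these mappings *admissible*. An admissible mapping may consult the whole current ranking and the identity of the constraints. It may, for instance, give nearly all the credit to the highest winner-preferrer, or to the lowest, or switch between the two according to how the other constraints are ranked.

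The even division turned out to be slow (Magri 2012). But it makes no attempt to solve the credit problem, since it hands a fixed fraction of every promotion to the wrong constraints. The current ranking reflects what has been learned so far, and it ought to help in doing better. Hence question (1).

(1) Is there an admissible mapping that assigns credit well enough to make the Perceptron an efficient OT learner?

I show that the answer is negative for the normalized Perceptron, whose updates all have the same length. No assumption on the mapping is needed beyond admissibility. For the plain Perceptron, the answer is negative under the assumptions in (2), which Magri's own mappings satisfy.

(2) a. A datum with one winner-preferrer and one loser-preferrer moves them by $+1$ and $-1$.
  b. A datum with two winner-preferrers and one loser-preferrer moves them by bounded amounts.

The hard tableau is the diagonal tableau, on which Magri proves a cubic bound, plus linearly many rows with two winner-preferrers. The diagonal rows are used to restore one and the same ranking before each presentation of the other rows. Looking at the ranking thus tells the learner nothing.

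Section 2 introduces the framework and reviews earlier work. Section 3 states the lower bound and describes the construction. Section 4 derives the consequences and the matching upper bounds, and shows by an example that the assumption on simple data cannot just be omitted from the main claim. The longer proofs are in the Appendices.

## 2 Description of the framework

### 2.1 Rows, errors and runs

There are $n$ constraints. A *row* $\mathbf a$ marks each of them as winner-preferring (W), loser-preferring (L) or even (E). I assume that every row has at least one W and one L. A *tableau* is a finite set of rows. It is *OT-compatible* if some linear order of the constraints, the *target*, ranks in every row some W above all the L's. Two kinds of rows will matter most.

(3) a. A *simple row* has one W and one L.
  b. A *fork* has two W's and one L.

The learner maintains a real weight $\theta(c)$, of either sign, for each constraint $c$. The *order type* of the vector $\theta$ records which weights are larger than which, and which are tied. It carries the same information as the set of rankings obtained from $\theta$ by breaking ties. A row is an *error* at $\theta$ if one of those rankings fails on it, that is, if some L has a weight at least as large as that of every W.

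A *run* on a tableau starts from $\theta=0$. At each step, some row of the tableau that is currently an error is presented, and the learner updates $\theta$. As in Magri (2010, §4.5), efficiency is measured by the length of the longest run.

### 2.2 Admissible mappings

Consider a mapping that sends a row $\mathbf a$ and a weight vector $\theta$ to a numerical row $\bar{\mathbf a}\in\mathbb R^n$. It is *admissible* if it satisfies (4). These are conditions (88)–(90) of Magri (2010).

(4) a. The entries of $\bar{\mathbf a}$ are positive at the W's, zero at the E's, and nonpositive at the L's.
  b. $\bar{\mathbf a}$ depends on $\theta$ only through its order type.
  c. For every $\theta\in\mathbb R^n$, if $\mathbf a$ is an error at $\theta$, then $\langle\bar{\mathbf a},\theta\rangle\le0$.

On an error, the *plain Perceptron* adds $\bar{\mathbf a}$ to $\theta$, and the *normalized Perceptron* adds $\bar{\mathbf a}/\|\bar{\mathbf a}\|$. For rows with one L, Magri's main example puts 1 at each of the $w$ winner-preferrers and $-w$ at the loser-preferrer. These entries add up to zero, and (4) leaves no alternative.

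**Claim 1** *If the mapping is admissible and $\mathbf a$ is an error at $\theta$, then the entries of $\bar{\mathbf a}$ add up to zero.* ■

Indeed, adding a real number $t$ to all the weights changes neither the order type nor the errors. Thus $\langle\bar{\mathbf a},\theta\rangle+t\sum_c\bar{\mathbf a}(c)\le0$ for every $t$, which forces the sum to vanish.

### 2.3 What is currently known

Constraint demotion without promotion makes at most $n(n-1)/2$ updates (Tesar and Smolensky 1998; Boersma 2009). The work closest to this paper is Magri (2012). It proves polynomial bounds for *calibrated* rules, whose total promotion stays below their total demotion. It also finds that efficiency is lost when the full amount is divided evenly, using an aggravated version of Pater's tableau. Magri (2016) gives related counterexamples to the efficiency of HG learners.

These negative results concern particular rules on particular tableaux. No single tableau can answer (1), because a mapping that happens to favor the target learns it quickly (see the end of Appendix A.4). The tableau has to be chosen in response to the mapping. The difficulty is that the tableau affects the rankings that the learner goes through, and these in turn affect how the mapping assigns credit.

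## 3 Credit assignment does not buy efficiency

### 3.1 Main claim

The argument applies to a class of rules that can see more than (4b) allows. Fix an integer $K\ge1$ and a real number $\varepsilon\in[0,1]$. A *$(K,\varepsilon)$-rule* leaves even constraints alone and satisfies (5). Nothing is assumed about rows other than simple rows and forks.

(5) a. On a simple row, it promotes the W by 1 and demotes the L by 1.
  b. On a fork, it demotes the L by some $s\in[0,K]$. It promotes the two W's by nonnegative amounts whose sum lies between $(1-\varepsilon)s$ and $s$.
  c. The three amounts in (5b) are an arbitrary function of the fork, the order type of $\theta$, the exact weights of the three constraints involved, and the number of updates that this fork has triggered so far.

For example, (5c) allows credit to be divided in proportion to $e^{\theta(c)}$. The parameter $\varepsilon$ is the fraction of the demotion that may be lost. By claim 1, the case relevant to admissible mappings is $\varepsilon=0$. Set

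(6) $\qquad m=\lceil\sqrt K\,\rceil,\qquad k=\left\lfloor \dfrac{n}{150\,m}\right\rfloor,\qquad M=\left\lfloor \dfrac n{40}\right\rfloor .$

**Claim 2** *Assume $k\ge1$. For every $(K,\varepsilon)$-rule on $n$ constraints, there is an OT-compatible tableau, made of $n-1$ simple rows and $k$ forks, on which some run has more than*
$$M\cdot\min\left\{2^{k-1},\ \frac{M^2}{2\varepsilon}\right\}$$
*updates. For $\varepsilon=0$, the second term is read as infinite.* ■

I have not tried to optimize the constants. The rest of this section builds the tableau, and Appendix A.3 completes the proof.

### 3.2 Simple rows can carry weight upward

List the constraints as a *chain* $c_1,\dots,c_n$, from the bottom of the target to its top. I use *earlier* and *later* for positions in the chain, and *lower* and *higher* for current weights. The $i$th *link* is the simple row with L at $c_i$ and W at $c_{i+1}$. The $n-1$ links form the diagonal tableau. The $i$th *gap* is $g_i(\theta)=\theta(c_{i+1})-\theta(c_i)$. Thus link $i$ is an error exactly when $g_i(\theta)\le0$, and its update moves one unit of weight from $c_i$ to $c_{i+1}$.

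Here is an example, with the arrows labeled by the links presented.

(7) $\qquad(0,0,2,2)\xrightarrow{1}(-1,1,2,2)\xrightarrow{3}(-1,1,1,3)\xrightarrow{2}(-1,0,2,3)$

One unit has traveled from $c_1$ up to $c_4$, and the constraints in between are back where they were.

To generalize, call a *forward move* the transfer of one unit from a constraint to a later one. Call a sequence of weights *dense* if no gap exceeds 2, and between any two gaps that exceed 1 there is a gap that is at most 0.

**Claim 3** *Suppose that $\theta'$ is dense and that $\theta'-\theta$ is a sum of forward moves. Then, under (5a), some sequence of errors on links leads from $\theta$ to $\theta'$. Each move from $c_i$ to $c_j$ contributes $j-i$ updates to this sequence.* ■

This is a real-valued version, for a path, of a known fact about chip-firing. Density is the absence of Dhar's (1990) forbidden subconfigurations, and the reachability of recurrent configurations is studied by Hujter et al. (2017). Updates on ties are the labeled chip-firing moves of Hopkins et al. (2017). Appendix A.1 gives a direct proof.

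### 3.3 Weight can be stored out of sight

The sequences $(0,0,1,3,3)$ and $(0,0,2,3,3)$ are dense and have the same order type, but the second holds one more unit. Larger amounts can be hidden in the same way. A *tank of order $p$* with integer *base* $H$ is a stretch of $4p+8$ consecutive constraints of the chain. Their weights are $H$ plus the numbers in (8).

(8) $\qquad 0,\,0,\quad 1+\sigma,\quad h_0,\,h_0,\ \ h_1,\,h_1,\ \dots,\ h_{2p},\,h_{2p},\quad 3p+4+\tau,\quad 3p+6,\ 3p+6$

Here $\sigma,\tau\in\{0,1\}$, $h_0=3$ and $h_{2p}=3p+3$. Of the differences $h_i-h_{i-1}$, exactly $p$ equal 1 and $p$ equal 2. The *top* of the tank is $H+3p+6$.

Start with the differences $1,\dots,1,2,\dots,2$. Replacing two consecutive differences $1,2$ by $2,1$ raises one tied pair by 1 and changes nothing else. After $p^2$ replacements, the differences are $2,\dots,2,1,\dots,1$. Fix one such sequence of replacements, and let $\rho\in\{0,\dots,p^2\}$ count how many have been made.

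The *state* of the tank is $(\sigma,\rho,\tau)$. Its *content* is $\sigma+2\rho+\tau$, which is the weight it holds in excess of the *empty* state $(0,0,0)$.

**Claim 4** *All the states of a tank are dense and have the same order type. If the content is less than $2p^2$, forward moves can deposit in the tank one unit taken from any given earlier constraint. If the content is positive, forward moves can withdraw one unit and deliver it to any given later constraint.* ■

### 3.4 The tableau

A *junction* with integer base $H$ consists of the eleven constraints in (9).

(9)

| constraints | weights |
|---|---|
| four *entry* constraints | $H+2,\ H+2,\ H+4,\ H+4$ |
| four *exit* constraints | $H+2,\ H+2,\ H+4,\ H+4$ |
| $x$ | in $[H+5,H+6)$ |
| $y$ | in $[H+3,H+4)$ |
| $z$ | in $[H+1,H+2)$ |

The three intervals are the *cells* of $x$, $y$ and $z$. The *offset* of one of these constraints is its weight minus the left end of its cell.

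The *machine* is a stack of tanks and junctions, from lowest to highest:

(10) $\qquad T_0,\ J_1,\ T_1,\ J_2,\ \dots,\ J_k,\ T_k .$

Tank $T_0$ has order $M$, and the other tanks have order $m$. The base of $J_j$ is the top of $T_{j-1}$, and the base of $T_j$ is 6 higher. The top of $T_k$ is 0. The machine also includes a *delay line* of $M$ constraints, all with weight equal to the top of $T_0$.

In the *starting state*, all offsets are 0, tank $T_0$ is in state $(0,M^2,0)$, and the other tanks are empty. Let $-S$ be the total weight of the machine in that state, and write $S=1+2+\dots+t+r$ with $0\le r\le t$. The constraints outside the machine form the *counterweight*. They get the weights $1,\dots,t$ and $r$, padded with zeros and listed in nondecreasing order.

A weight vector is *standard* if it has the form just described, with arbitrary tank states and arbitrary offsets in $[0,1)$. Let $\theta^*$ be the standard vector in the starting state. Its entries are integers that add up to zero.

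For each junction $J_j$, the tableau contains the fork $\mathbf r_j$ with L at $x_j$ and W at $y_j$ and $z_j$. One of $y_j,z_j$ is designated the *witness* $a_j$, and the other is the *decoy* $b_j$. Each of the $2^k$ designations determines the chain (11), and the tableau is completed by the links of that chain.

(11) $\quad b_k,\dots,b_1,\ \ T_0,\ \ \text{delay line},\ \ \underbrace{\text{entry}_j,\ x_j,\ a_j,\ \text{exit}_j,\ T_j}_{\text{for } j=1,\dots,k},\ \ \text{counterweight}$

The tableau is OT-compatible, because $a_j$ is later than $x_j$. Neither the forks nor the standard vectors depend on the designation.

**Claim 5** *If $k\ge1$, the construction fits within $n$ constraints, and $M\ge2km$. Furthermore:*

*(a) all standard vectors have the same order type, and every $\mathbf r_j$ is an error at each of them;*

*(b) for every designation, all standard vectors are dense;*

*(c) for every designation, errors on links lead from $0$ to $\theta^*$.* ■

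The run goes as follows. Fork $\mathbf r_j$ is presented only at standard vectors. It moves some weight from $x_j$ to $a_j$ and $b_j$. Links then make the vector standard again, through the transfers in (12).

(12) $\qquad T_{j-1}\to x_j,\qquad a_j\to T_j,\qquad b_j\to T_0$

The learner always sees the same order type when it is given a fork. Its division of the credit between $y_j$ and $z_j$ therefore cannot depend on which of them is the witness. So I can designate as witness the one that gets less. Then at most half of the weight that enters a junction goes on to the next tank, and the decoy returns its share to $T_0$. At least $2^k$ units must enter the first junction before one unit leaves the last.

## 4 Algorithmic consequences

### 4.1 Admissible mappings are inefficient

Take any admissible mapping, and rescale its rows to length $\sqrt2$. This gives the same runs as the normalized Perceptron, since runs start from 0 and a common positive factor does not affect order types. By claim 1, an error on a simple row now yields the update $\pm1$. An error on a fork yields entries that add up to zero and have absolute value at most $\sqrt2$. This is a $(2,0)$-rule, so claim 2 gives part (a) below. Part (b) follows directly from claims 1 and 2.

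**Claim 6** *Consider any admissible mapping on $n$ constraints.*

*(a) If $n\ge300$, the normalized Perceptron has a run with more than $2^{\lfloor n/300\rfloor}$ updates on some OT-compatible tableau of simple rows and forks.*

*(b) Suppose that the mapping gives simple rows the entries $\pm1$, and gives forks entries of absolute value at most $K$. If the number $k$ in (6) is positive, the plain Perceptron has a run with more than $2^k$ updates on some such tableau.* ■

The bound in (b) is exponential for constant $K$, and superpolynomial as long as $K=o(n^2/\log^2n)$.

Both parts extend to the quasi-additive algorithms of Grove et al. (2001), which include multiplicative update rules. Such an algorithm obtains its weights by applying one strictly increasing function to each coordinate of the sum of its past update rows. If that sum starts at 0, the algorithm goes through the same order types as the corresponding Perceptron. By (4b), it has the same runs.

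On tableaux of simple rows and forks, the exponent in (a) is of the right order. Take Magri's mapping, and let $u(c_i)=3^i$ along the target. A row with L at $c_i$ has a W at a later constraint, so $\langle u,\bar{\mathbf a}\rangle\ge3^{i+1}-2\cdot3^i\ge1$. Also $\|\bar{\mathbf a}\|^2\le6$. The Perceptron bound (Magri 2010, Appendix A.3) then limits every run, plain or normalized, to $6\|u\|^2<7\cdot9^n$ updates. Hence the best worst case that an admissible mapping can give the normalized Perceptron on these tableaux is $2^{\Theta(n)}$, and the even division already achieves it.

### 4.2 Rules that lose weight

Calibration restores efficiency by letting some weight disappear. When simple rows keep their usual update, claim 2 determines how much this helps, up to a constant factor.

**Claim 7** *Let $0<\varepsilon\le1$. Consider a rule that leaves even constraints alone and satisfies (5a). On every row with one L and several W's, let it demote the L by 1 and promote the W's by nonnegative amounts that add up to $1-\varepsilon$.*

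*(a) Every run on an OT-compatible tableau with one L per row has at most $n^3/\varepsilon$ updates.*

*(b) If the rule satisfies (5c), $n\ge150$ and $\varepsilon\ge2^{-n/300}$, then some such run has $\Omega(n^3/\varepsilon)$ updates. The implied constant is absolute.* ■

Within this class, the worst case is fixed by the amount of weight that is thrown away. The choice of who gets the rest affects it only by a constant factor. Magri's (2012) calibrated rules lose weight on simple rows too, so they lie outside the class.

### 4.3 The role of simple rows

Condition (5c) lets a rule read the exact weights in a fork. If the rule can also adjust its step on simple rows, even slightly, then it can keep records in the low-order digits of the weights, and the lower bound fails.

**Claim 8** *For every $n\ge2$, there is a mapping that satisfies (4a) and (4c) for which the plain Perceptron makes $O(n^4)$ updates on every OT-compatible tableau. The resulting rule satisfies (5b) and (5c) with $K=2$ and $\varepsilon=0$. On simple rows it transfers an amount in $[1,\,1+1/(2n^2))$ that depends on the two exact weights.* ■

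Thus conservation of the total weight does not by itself cause inefficiency, and (5a) cannot be omitted from claim 2. The mapping in claim 8 is not admissible, since it violates (4b).

For the plain Perceptron, I leave question (1) open in two cases: admissible mappings whose step on simple rows varies with the row or the ranking, and those whose entries on forks are too large for claim 6(b). I also make no claim about rows sampled at random.

## A Appendices

### A.1 Proof of claim 3

A forward move from $c_i$ to $c_j$ is the sum of the updates of links $i,\dots,j-1$. Hence there are nonnegative integers $f_1,\dots,f_{n-1}$ such that $\theta'(c_i)=\theta(c_i)+f_{i-1}-f_i$, where $f_0=f_n=0$. It follows that

(13) $\qquad g_i(\theta')=g_i(\theta)+2f_i-f_{i-1}-f_{i+1}.$

I show by induction on $\sum_i f_i$ that $\theta'$ can be reached with exactly $f_i$ errors on link $i$. It suffices to find, when $f\neq0$, an index $i$ with $f_i>0$ and $g_i(\theta)\le0$. Presenting that link then reduces $f_i$ by 1.

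Let $\{p,\dots,q\}$ be a maximal interval on which $f$ takes its largest value. If $p=q$, then (13) gives $g_p(\theta)\le g_p(\theta')-2\le0$.

If $p<q$, then (13) gives $g_i(\theta')\ge g_i(\theta)+1$ for $i\in\{p,q\}$, and $g_i(\theta')=g_i(\theta)$ for $p<i<q$. Suppose that $g_i(\theta)>0$ throughout the interval. Then $\theta'$ has two gaps that exceed 1 with only positive gaps between them, contrary to density. □

### A.2 Proof of claims 4 and 5

*Claim 4.* In (8), distinct tied pairs and single constraints have strictly increasing weights in every state. So the order type is constant. Between two successive tied pairs there is either one gap, equal to 1 or 2, or two gaps, of which one is 1 and the other is 2. So every state is dense.

Suppose that the content is less than $2p^2$, so that $\rho<p^2$. If $\sigma=0$, the incoming unit sets $\sigma=1$. Otherwise, set $\sigma=0$ and increase $\rho$ by 1. The pair that rises receives the incoming unit and the unit released by $\sigma$.

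Suppose that the content is positive. If $\tau=1$, send that unit out. If $\tau=0$ and $\rho>0$, decrease $\rho$ by 1, use one of the two released units to set $\tau=1$, and send the other out. If $\tau=\rho=0$, then $\sigma=1$, and that unit is sent out. All these moves are forward. □

*Claim 5.* Since $k\ge1$, we have $n\ge150$. The number of constraints in the machine is
$$N=5M+8+k(4m+19)\le\frac n8+\frac{8n}{150}+\frac{23n}{150}<\frac n3 .$$
Each tank or junction adds less to the height of the stack than it adds to the number of constraints. So the weights of the machine lie in $[-N,0]$, and $S\le N^2$. Thus $t+1\le\sqrt2N+1\le2N\le n-N$, and the counterweight fits. Also $M\ge n/40-1\ge n/75\ge2km$.

(a) A cell contains the weight of no constraint other than its own. The movable constraints of a tank lie strictly between its base and its top, where no constraint from outside the tank lies. All other weights are fixed. With claim 4, this shows that the order type is constant. Each $x_j$ is higher than $y_j$ and $z_j$, so $\mathbf r_j$ is an error.

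(b) Follow the chain (11). The gaps from $b_k$ to the first constraint of $T_0$ are negative. Tanks are dense, and they begin and end with a tie. The delay line contributes null gaps, and the counterweight contributes gaps equal to 0 or 1. Across a junction with base $H$, including the two constraints on either side, the weights are
$$H,\,H,\ H{+}2,\,H{+}2,\ H{+}4,\,H{+}4,\ \theta(x_j),\ \theta(a_j),\ H{+}2,\,H{+}2,\ H{+}4,\,H{+}4,\ H{+}6,\,H{+}6 .$$
The gap into $x_j$ is less than 2, the gap out of $x_j$ is negative, and the gap out of $a_j$ is at most 1. So no gap here exceeds 2, and each gap that exceeds 1 is followed by one that is at most 0.

(c) The vector $\theta^*$ has integer entries that add up to zero. It is nonpositive on the machine and nonnegative on the counterweight, which comes later in the chain. So it is a sum of forward moves, and claim 3 applies. □

### A.3 Proof of claim 2

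Let $B=\min\{2^{k-1},M^2/(2\varepsilon)\}$. The run first goes from 0 to $\theta^*$ by claim 5(c), without using any fork. It then proceeds in rounds.

*Rounds.* A round at junction $j$ starts from a standard vector and presents $\mathbf r_j$, which is an error by claim 5(a). It then performs the transfers in (14), one unit at a time and in the order given.

(14) a. Withdraw from $T_{j-1}$ as many units as $x_j$ needs to get back into its cell.
  b. Deposit in $T_j$ as many units as $a_j$ must give up to get back into its cell.
  c. Deposit in $T_0$ as many units as $b_j$ must give up to get back into its cell.

Each of these three numbers lies in $\{0,\dots,K\}$, because offsets lie in $[0,1)$ and the amounts in (5b) lie in $[0,K]$. Call the round *feasible* if claim 4 permits all its withdrawals and deposits.

After a feasible round, the vector is standard, hence dense. It differs from the vector just after the fork by a sum of forward moves. By claim 3, it is therefore reached through actual errors on links.

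*Each junction evolves on its own.* A round at $j$ replaces the offsets of $x_j,y_j,z_j$ by the fractional parts of their updated weights, whichever of $y_j,z_j$ is the witness. Rounds at other junctions leave these offsets unchanged. The order type is the same at every presentation of a fork.

By (5c) and induction on $i$, the amounts by which the $i$th presentation of $\mathbf r_j$ changes $x_j$, $y_j$ and $z_j$ are thus determined by the rule alone. They depend neither on the designation nor on the scheduling of the rounds. This recursion defines an infinite sequence of triples of amounts, which I call the *script* of junction $j$.

*Choice of the witnesses.* Let $B_1=B$. Given $B_j$, take the longest initial segment of the script of junction $j$ whose demotions add up to at most $B_j$. It may be empty or infinite. By (5b), the promotions of $y_j$ and $z_j$ on that segment add up to at most $B_j$. Let $a_j$ be one of the two with the smaller total promotion, and let $B_{j+1}$ be that total. Then $B_{j+1}\le B_j/2$, so

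(15) $\qquad B_{k+1}<1\qquad\text{and}\qquad\varepsilon\sum_{j=1}^kB_j\le2\varepsilon B\le M^2 .$

*The schedule.* Let $D_j$ be the total demotion of $x_j$ caused by $\mathbf r_j$ so far. As long as $D_1\le B$, play a round at the largest $j\in\{2,\dots,k\}$ such that $T_{j-1}$ has content at least $K$. If there is no such $j$, play a round at junction 1.

*Every round is feasible.* Consider the start of a round, and assume that all earlier rounds were feasible. Offsets start at 0 and are nonnegative between rounds. So $x_j$ has received at least $D_j$ units through (14a), and $a_j$ has given up through (14b) no more than its total promotion by $\mathbf r_j$.

If $D_j\le B_j$, the part of the script used so far lies within the segment chosen above. Then at most $B_{j+1}$ units have entered $T_j$, which started empty. For $j<k$, this gives $D_{j+1}\le B_{j+1}$. Since $D_1\le B_1$, induction shows that $D_j\le B_j$ for all $j$.

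By (15), tank $T_k$ is therefore empty, and the total weight lost on forks is at most $\varepsilon\sum_jD_j\le M^2$. Links conserve the total weight, so

(16) $\qquad(\text{sum of the contents})+(\text{sum of the offsets})=2M^2-(\text{weight lost}).$

I now check the three transfers in turn.

For (14a) with $j\ge2$, the schedule ensures that $T_{j-1}$ holds at least $K$. If $j=1$, each of $T_1,\dots,T_k$ holds at most $K-1$, and the offsets add up to less than $3k$. By (16), $T_0$ holds at least $M^2-k(K+2)$. This is at least $K$, because $M^2\ge4k^2m^2\ge4kK$.

For (14b), tank $T_j$ holds at most $K-1$ at the start of the round. This follows from the schedule if $j<k$, and from the emptiness of $T_k$ if $j=k$. So before each deposit it holds at most $2K-2<2m^2$.

For (14c), note that (16) continues to hold during the transfers, with the loss on the current fork included. Before each deposit in $T_0$, the offset of $b_j$ is at least 1, and all other offsets and contents are nonnegative. So $T_0$ holds less than $2M^2$.

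*Counting the updates.* If the schedule never stops, the run is infinite. Otherwise it stops with $D_1>B$, so $x_1$ has received more than $B$ units from $T_0$. Each of them arrived by a forward move across the $M$ constraints of the delay line. By claim 3, the run has more than $MB$ updates. □

For $\varepsilon=0$, the same proof shows that almost every designation is hard. The choice of witnesses was needed only to ensure that $B_{k+1}<1$. Take $B=2^{k/2}$ and choose the witnesses by fair coin flips, with $B_{j+1}$ defined as before from the chosen witness. The expectation of $B_{k+1}$ is at most $2^{-k/2}$. By Markov's inequality, all but a fraction $2^{-k/2}$ of the tableaux admit a run with more than $2^{k/2}$ updates.

### A.4 Proof of claim 7

(a) List the constraints along the target as before. The first step is the invariant of Tesar and Smolensky (1998), used as in Magri (2012). Constraint $c_i$ is demoted only when it is at least as high as some later constraint. By induction over the run, $\theta(c_i)\ge-(n-i)$, so the total weight is at least $-n^2/2$. Each update on a row with several W's lowers the total weight by $\varepsilon$, and simple rows conserve it. So the number $U$ of updates on rows with several W's is at most $n^2/(2\varepsilon)$.

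Now let $\Psi=\sum_i(n-i)\,\theta(c_i)$. It starts at 0, and by the invariant it never falls below $-n^3/3$. An update on a simple row lowers $\Psi$ by at least 1. Any other update raises it by at most $n-1$. So the total number of updates is at most $n^3/3+nU\le n^3/\varepsilon$.

(b) The rule is a $(1,\varepsilon)$-rule, so claim 2 applies with $k=\lfloor n/150\rfloor$. The assumption on $\varepsilon$ gives $2^{k-1}\ge2^{n/300}/(4\varepsilon)=\Omega(n^2/\varepsilon)$. Since $M=\Omega(n)$, the bound in claim 2 is $\Omega(n^3/\varepsilon)$. □

The potential $\Psi$ also justifies the remark in subsection 2.3. Fix a target. Let a rule demote the L by 1 and distribute one unit among the W's, giving at least $1-1/(4n)$ to the latest of them. On rows with one L that are compatible with this target, each update lowers $\Psi$ by at least $3/4$. So no run on such rows exceeds $n^3$ updates.

### A.5 Proof of claim 8

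The idea is to run Tesar and Smolensky's constraint demotion on labels encoded in the weights, and to let the labels assign the credit.

*Labels.* Take distinct primes $q_0,q_1,q_2>\max\{n,3\}$. Let $Q=3q_0q_1q_2$ and $\delta=1/(2n^2)$. A *grid value* is a number $u\delta/Q$ with $u$ an integer. Its *label* is $u\bmod q_r$, where $r=u\bmod3$. Labels have period $\delta$, and the label of 0 is 0. They have property (17).

(17) For any grid value $V$ and any $i,i'\in\{0,\dots,n-1\}$, every half-open interval of length $\delta$ contains a grid value $v$ such that $v$ has label $i$ and $V-v$ has label $i'$.

To see this, write $V=u_0\delta/Q$. Choose distinct $r,r'\in\{0,1,2\}$ with $r+r'\equiv u_0\pmod3$. By the Chinese remainder theorem, any $Q$ consecutive integers contain a $u$ with
$$u\equiv r \pmod 3,\qquad u\equiv i \pmod{q_r},\qquad u\equiv u_0-i' \pmod{q_{r'}} .$$
Take $v=u\delta/Q$.

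*The update.* Write $\lambda(c)$ for the label of $\theta(c)$. Let $x$ be an L of largest weight and $y$ a W of smallest label. Promote each W other than $y$ by $\delta$, which preserves its label. Demote $x$ by some $s\in[1,1+\delta)$, and give $y$ what remains of $s$, which is at least $1-n\delta>0$.

Use (17) to choose $s$ so that $y$ keeps its label, while the label of $x$ increases by 1 if $\lambda(y)\ge\lambda(x)$ and is unchanged otherwise. If a weight involved is off the grid, or a prescribed label exceeds $n-1$, instead demote $x$ by 1 and divide that unit evenly. Runs will never meet this case.

Condition (4a) holds by construction. Condition (4c) holds because the entries add up to zero and, on an error, $x$ is at least as high as every W. The stated properties on forks and simple rows are immediate.

*The bound.* Every row with L at $c_i$ has a W later than $c_i$. By induction over the run, weights stay on the grid, $\lambda(c_i)\le n-i$, and $\theta(c_i)\ge-2(n-i)$. So at most $n^2/2$ updates change a label. The negative weights add up to at least $-n^2$, and hence the positive weights add up to at most $n^2$.

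Let $\Lambda=\sum_c\lambda(c)\,\theta(c)$. It starts at 0 and never falls below $-n^3$. An update that changes a label raises $\Lambda$ by at most $2n$ through the transfer of weight, and by at most $n^2$ through the change of label. In any other update $\lambda(y)<\lambda(x)$, so $\Lambda$ changes by at most
$$-(1-n\delta)+n(n-1)\delta=-\tfrac12 .$$
There are thus at most $2n^3+n^2(n^2+2n)$ updates of the second kind, and $O(n^4)$ updates in all. □
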